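# Short Proofs for Optimal Forwarding in Delay Tolerant Networks with Multiple Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet must reach several destinations in a network of $K$ nodes whose pairs meet at the points of independent Poisson processes with a common rate. The cost is the time needed to serve a fraction $\alpha<1$ of the destinations, plus a fixed charge per copy. Singh, Altman, Kumar and Sundaresan found the optimal policy under full state information. When a positive fraction of the nodes start with the packet, and the meeting rate and the charge scale as $1/K$, they also obtained its fluid limit and an asymptotically optimal open loop policy. We give short proofs of these three theorems under the same assumptions, for both epidemic and two-hop relaying. The optimal policy follows from two identities for the increments of the value function. The two limit theorems follow from one pathwise estimate, which also gives a mean square error of $O(1/K)$ for the fluid approximation and an error of $O(K^{-1/2})$ for the costs.

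## I. Introduction

In a *delay tolerant network* (DTN), a packet is carried by mobile nodes and copied when they meet. Each additional carrier speeds up delivery, and each copy costs energy.

Singh, Altman, Kumar and Sundaresan [1] resolved this trade-off for a packet with many destinations and homogeneous Poisson meetings. Their solution has three parts. With full state information, it is optimal to copy to relays until an explicit function $\Phi$ of the state ceases to be positive. In a suitably scaled large network, the resulting process follows an ordinary differential equation (ODE). Finally, the switching time of this ODE can serve as a deadline for copying, at a loss that vanishes in the limit. This paper gives simpler proofs of all three parts.

**Related work:** Neglia and Zhang [2] obtained a threshold policy for a single destination. The policy of [1] is a one step look ahead rule, of the kind that is optimal in monotone stopping problems [3]. Forwarding is not a priori a stopping problem, since one may refuse a relay and accept a later one. The proof in [1, Appendix A] rules out this behavior using three auxiliary cost differences, their expansions in path probabilities, a monotonicity lemma and an induction. It then invokes stopping theory.

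Kurtz [4], Darling [5], and Darling and Norris [6] developed ODE approximations for Markov chains with Lipschitz drift. Bortolussi [7] and Gast and Gaujal [8] treated discontinuous drifts, using piecewise smooth systems and differential inclusions respectively. In the present problem the drift is discontinuous across a curve that itself depends on the network size. The proof in [1, Appendix B] surrounds this curve by a strip, introduces two auxiliary processes with their own fluid limits, and applies the theorem of [5] repeatedly over three time intervals. Convergence of the costs [1, Appendix C] uses a further fluid limit and uniform integrability.

**Our Contributions:** We write the Bellman equation in terms of the increments of the value function, and determine their signs directly (Section III and Appendix A). No path expansions or stopping theory are needed. The argument also proves that destinations should always be served, which [1] takes as evident.

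We then bound every error in the fluid approximation, path by path, in terms of the supremum of one martingale (Section IV and Appendices B and C). The random and fluid paths obey the same Lipschitz dynamics until one of them switches. At that moment the other is close to the switching curve and approaches it at a speed bounded below, so it switches soon afterwards. This argument needs no auxiliary process, no general fluid limit theorem and no separate integrability argument. Both proofs also cover two-hop relaying (Section V).

The model, the policies and the qualitative theorems are due to [1]. So are the observations that the scaled switching function converges uniformly and that the fluid path crosses its zero set transversally. Studying increments of a value function is standard in queueing control [9], and combining a martingale bound with Gronwall's inequality is the classical method of [4], [6]. Theorem numbers and comparisons refer to the arXiv version of [1]. We do not revisit its supplementary result on the deterministic control problem [1, Appendix D], on which the three theorems do not depend.

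## II. The System Model

There are $M\ge1$ destinations and $N$ relays, and $K=M+N$. A node is *infected* if it has the packet and *susceptible* otherwise. Let $m(t)$ and $n(t)$ be the right-continuous counts of infected destinations and relays. Initially $m(0)=0$ and $n(0)=N_0$, where $1\le N_0\le N$.

*1) Mobility model:* Each pair of nodes meets at the points of a Poisson process of rate $\lambda>0$, independently of the other pairs.

*2) Communication model:* A copy can be made only at a meeting. It takes no time and costs $\gamma>0$.

*3) Relaying model:* Until Section V, any infected node may copy to any susceptible node. In state $(m,n)$, opportunities to copy to a destination and to a relay therefore arise at the respective rates
$$
a(m,n)=\lambda(m+n)(M-m),\qquad b(m,n)=\lambda(m+n)(N-n).
$$

### A. The Forwarding Problem

A policy decides which opportunities to use, and must eventually serve every destination. Fix $0<\alpha<1$. Let $M_\alpha=\lceil\alpha M\rceil$, and let $\mathcal T_d$ be the first time at which $m(t)\ge M_\alpha$.

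The objective in [1] is $\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\}$, where $\mathcal E_c=M+n(\infty)-N_0$ counts the transmissions. Dropping the constant $\gamma(M-N_0)$, we minimize
$$
J(\pi)=\mathbb E_\pi\{\mathcal T_d+\gamma\,n(\infty)\}. \tag{1}
$$

## III. Optimal Epidemic Forwarding

In this section the state $(m,n)$ is known to all nodes.

### A. The MDP Formulation

Let $V(m,n)$ be the least expected cost still to be paid from state $(m,n)$, counting the remaining delay and $\gamma$ for each further copy to a relay. If $m\ge M_\alpha$, then $V(m,n)=0$, and this is attained by serving only destinations.

For $m<M_\alpha$, we may decide before each opportunity what to do for either type of node. This gives a Markov decision process (MDP) with finitely many states and actions and nonnegative costs. For such an MDP, the optimal total cost satisfies the Bellman equation, and a stationary policy is optimal if and only if it attains the minimum in that equation at every state [10, Section 3.1]. Here the equation reads, for $m<M_\alpha$,
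$$
\begin{aligned}
(a+b)V(m,n)=1&+a\min\{V(m,n),\,V(m+1,n)\}\\
&+b\min\{V(m,n),\,\gamma+V(m,n+1)\}.
\end{aligned} \tag{2}
$$
The rates are evaluated at $(m,n)$, and the last term is absent if $n=N$. The second entry of each minimum corresponds to copying.

### B. Optimal Policy

Serving every destination that is met, and no further relay, costs
$$
D(m,n)=\sum_{j=m}^{M_\alpha-1}\frac1{a(j,n)},
$$
where an empty sum is zero. Thus $0<V(m,n)\le D(m,n)<\infty$ for $m<M_\alpha$. The net gain from making one last copy to a relay is
$$
\begin{aligned}
\Phi(m,n)&=D(m,n)-D(m,n+1)-\gamma\\
&=\sum_{j=m}^{M_\alpha-1}\frac1{\lambda(n+j)(n+j+1)(M-j)}-\gamma .
\end{aligned} \tag{3}
$$
This function is nonincreasing in both arguments. The action *stop* means refusing the present relay and all later ones.

**Theorem 3.1.** *With full state information, the following policy is optimal from every state:*
$$
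u^*:\quad
\begin{cases}
\text{copy}, & \text{on meeting a destination},\\
\text{copy}, & \text{on meeting a relay when }\Phi(m,n)>0,\\
\text{stop}, & \text{on meeting a relay when }\Phi(m,n)\le0.
\end{cases}
$$
*For $m<M_\alpha$ the optimal decision is unique, except on meeting a relay when $\Phi(m,n)=0$.*

*Proof:* The proof is in Appendix A. ∎

## IV. Asymptotically Optimal Epidemic Forwarding

### A. Asymptotic Deterministic Dynamics

Fix positive constants $X,Y,Y_0,\Lambda,\Gamma$ with $X+Y=1$ and $Y_0\le Y$, and put $X_\alpha=\alpha X$. As in [1], let $K\to\infty$ along networks with
$$
M=KX,\quad N=KY,\quad N_0=KY_0,\quad \lambda=\Lambda/K,\quad \gamma=\Gamma/K. \tag{4}
$$
The scaled state $z^K(t)=(x^K(t),y^K(t))=(m(t),n(t))/K$ lies in the rectangle $R=[0,X]\times[Y_0,Y]$. The rates become $a=Kf(z^K)$ and $b=Kg(z^K)$, where
$$
f(x,y)=\Lambda(x+y)(X-x),\qquad g(x,y)=\Lambda(x+y)(Y-y).
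$$
On $R$, these functions are Lipschitz with values in $[0,\Lambda]$, and
$$
f(x,y)\ge\kappa:=\Lambda Y_0(X-X_\alpha)>0\qquad\text{if }x\le X_\alpha. \tag{5}
$$
Define $\phi^K(m/K,n/K)=K\Phi(m,n)$. With $\wedge$ denoting the minimum, its continuous counterpart is
$$
\phi(x,y)=\int_{x\wedge X_\alpha}^{X_\alpha}h(v,y)\,dv-\Gamma,
\qquad h(v,y)=\frac1{\Lambda(y+v)^2(X-v)}.
$$
The fluid path $z(t)=(x(t),y(t))$ is the absolutely continuous solution in $R$ of
$$
\dot x=f(z),\qquad \dot y=g(z)1_{\{\phi(z)>0\}},\qquad z(0)=(0,Y_0). \tag{6}
$$

Along any solution, both coordinates are nondecreasing, so $\phi(z(t))$ is nonincreasing. A solution must therefore follow the Lipschitz field $(f,g)$ until
$$
\tau^*=\inf\{t\ge0:\phi(z(t))\le0\},
$$
and the Lipschitz field $(f,0)$ afterwards. Both fields preserve $R$, and this concatenation does solve (6). Hence $z$ exists and is unique.

The delivery delays are
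$$
\tau^K=\inf\{t\ge0:x^K(t)\ge X_\alpha\}=\mathcal T_d,\qquad
\tau=\inf\{t\ge0:x(t)\ge X_\alpha\}.
$$
By (5), $\tau$ is finite. Since $\phi(z(\tau))=-\Gamma<0$, we have $0\le\tau^*<\tau$.

**Theorem 4.1.** *Under the scaling (4), with $\alpha<1$ and $Y_0>0$, the process controlled by $u^*$ satisfies*
$$
\mathbb E\Big\{\sup_{0\le t\le\tau}\|z^K(t)-z(t)\|^2+|\tau^K-\tau|^2\Big\}=O(1/K).
$$
*In particular, for fixed $\epsilon,\delta>0$, the probabilities*
$$
\mathbb P\Big(\sup_{0\le t\le\tau}\|z^K(t)-z(t)\|>\epsilon\Big)
\quad\text{and}\quad
\mathbb P\big(|\tau^K-\tau|>\delta\big)
$$
*are $O(1/K)$, and so tend to zero.*

*Proof:* The proof is in Appendix B. ∎

### B. Asymptotically Optimal Policy

The open loop policy $u^\infty$ of [1] always copies to destinations, and copies to a relay met at time $t$ if and only if $t\le\tau^*$. Write $J^K$ for the cost (1) in the network of size $K$.

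**Theorem 4.2.** *Under the assumptions of Theorem 4.1, for both $\pi=u^*$ and $\pi=u^\infty$,*
$$
J^K(\pi)=\tau+\Gamma y(\tau^*)+O(K^{-1/2}).
$$

*Proof:* The proof is in Appendix C. ∎

**Remark 4.1.** The value $\tau+\Gamma y(\tau^*)$ is the one displayed in [1, Theorem 4.2], and it corresponds to the normalization (1). If $\mathcal E_c$ counts all transmissions after time zero, both limits are shifted by the same constant $\Gamma(X-Y_0)$.

**Remark 4.2.** We let $u^\infty$ copy until $\tau^*$ even if all destinations have been served. Halting it at $m=M$ changes the realized cost by at most $\Gamma$, and only on the event $\{\tau^K\le\tau^*\}$. Since $\tau^*<\tau$, Appendix B shows that this event has probability $O(1/K)$. Theorem 4.2 thus holds under either convention.

## V. Optimal Two-Hop Forwarding

In the two-hop model of [1], only the $N_0$ initial carriers and the infected destinations may copy to relays. The functions $a,f,\Phi,\phi$ stay the same, while
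$$
b(m,n)=\lambda(m+N_0)(N-n),\qquad g(x,y)=\Lambda(x+Y_0)(Y-y).
$$

**Corollary 5.1.** *Theorems 3.1, 4.1 and 4.2 hold for this model under the same assumptions, with $z$, $\tau^*$ and $\tau$ defined from the new $g$.*

*Proof:* Appendix A uses only that $b$ is nonnegative, nondecreasing in $m$, and zero at $n=N$. Section IV and Appendices B and C use only that $b=Kg$, where $g:R\to[0,\Lambda]$ is Lipschitz and zero at $y=Y$. These properties hold here. ∎

## VI. Conclusion

The optimality of the look ahead rule can be read from the increments of the value function. Both limit theorems reduce to comparing the random and fluid paths at the earlier of two hitting times. The second argument relies on the speed bound (5), which is why it needs $\alpha<1$ and $Y_0>0$.

## Appendix A: Proof of Theorem 3.1

Throughout, $m<M_\alpha$. The savings from copying to a destination and, when $n<N$, to a relay are
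$$
A(m,n)=V(m,n)-V(m+1,n),\qquad B(m,n)=V(m,n)-V(m,n+1)-\gamma .
$$
Writing $c^+=\max\{c,0\}$, equation (2) becomes
$$
aA^++bB^+=1\quad\text{at }(m,n), \tag{7}
$$
where $bB^+$ is read as zero if $n=N$. For $n<N$, the definitions also give
$$
B(m+1,n)-B(m,n)=A(m,n+1)-A(m,n). \tag{8}
$$

**(a) $A$ is positive.** Suppose that $A(m,n)\le0$, and choose such a state with $n$ as large as possible. Since $A(M_\alpha-1,n)=V(M_\alpha-1,n)>0$, we have $m+1<M_\alpha$. By (7), $bB^+=1$ at $(m,n)$. Thus $n<N$, and $A(m,n+1)>0$ by the choice of $n$. Now (8) gives $B(m+1,n)>B(m,n)>0$. As $b$ is nondecreasing in $m$, we get $bB^+>1$ at $(m+1,n)$, contradicting (7).

It follows from (7) that $A\le1/a$, with equality wherever $bB^+=0$. Summing these equalities over the first coordinate,
$$
V(m,n)=D(m,n)\quad\text{if }bB^+=0\text{ at every }(j,n)\text{ with }m\le j<M_\alpha. \tag{9}
$$

**(b) If $B(m,n)\le0$, then $\Phi(m,n)\le0$.** In this case
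$$
A(m,n)=\frac1{a(m,n)}\ge\frac1{a(m,n+1)}\ge A(m,n+1),
$$
so $B(m+1,n)\le0$ by (8). Repeating the argument gives $B(j,n)\le0$ for $m\le j<M_\alpha$, and so $V(m,n)=D(m,n)$ by (9). Since $V(m,n+1)\le D(m,n+1)$, we obtain $\Phi(m,n)\le B(m,n)\le0$.

**(c) If $n<N$ and $\Phi(m,n)\le0$, then $B(m,n)\le\Phi(m,n)$.** We use downward induction on $n$. First, $bB^+=0$ at every $(j,n+1)$ with $m\le j<M_\alpha$. This is immediate if $n+1=N$. Otherwise it follows from $\Phi(j,n+1)\le\Phi(m,n)\le0$ and the induction hypothesis. Hence $V(m,n+1)=D(m,n+1)$ by (9). Since $V(m,n)\le D(m,n)$, we obtain $B(m,n)\le\Phi(m,n)$.

By (a), copying to a destination is strictly better than refusing. By (b), copying to a relay is strictly better when $\Phi>0$. By (c), refusing a relay is optimal when $\Phi\le0$, and strictly better when $\Phi<0$. Since $\Phi$ never increases along a trajectory, refusing whenever $\Phi\le0$ is the action *stop*. Finally, for $m\ge M_\alpha$ we have $\Phi=-\gamma$, so $u^*$ serves only destinations, which is optimal there. ∎

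## Appendix B: Proof of Theorem 4.1

We treat $u^*$ and $u^\infty$ together. Each copies to a relay met at time $t>0$ exactly when $t\le\sigma$, for the stopping time
$$
\sigma=\inf\{t\ge0:\phi^K(z^K(t))\le0\}\ \text{ under }u^*,
\qquad \sigma=\tau^*\ \text{ under }u^\infty.
$$
The norm is Euclidean. The letter $C$ denotes deterministic constants that do not depend on $K$ and may change from line to line.

Define $W$ by
$$
z^K(t)=z(0)+\int_0^t\big(f(z^K(s)),\,g(z^K(s))1_{\{s\le\sigma\}}\big)\,ds+W(t). \tag{10}
$$
A counting process with bounded intensity, minus the integral of its intensity, is a martingale whose second moment equals the expected count [11]. Thus $W$ is a martingale with $\mathbb E\|W(t)\|^2\le(M+N)/K^2=1/K$. Doob's inequality gives $\mathbb E\sup_{t\ge0}\|W(t)\|^2\le4/K$. Therefore
$$
\eta:=\frac1K+\sup_{t\ge0}\|W(t)\|\qquad\text{satisfies}\qquad\mathbb E\eta^2\le\frac{10}K. \tag{11}
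$$

**Proposition B.1.** *Under the assumptions of Theorem 4.1, with either $u^*$ or $u^\infty$, almost surely*
$$
|\sigma-\tau^*|+\sup_{0\le t\le\tau}\|z^K(t)-z(t)\|+|\tau^K-\tau|\le C\eta .
$$

*Proof:* We begin with three elementary estimates.

First, $h$ is bounded and Lipschitz on $[0,X_\alpha]\times[Y_0,Y]$, so $\phi$ is Lipschitz on $R$. By (3) and (4),
$$
\phi^K\Big(\frac mK,\frac nK\Big)+\Gamma
=\frac1K\sum_{j=m}^{M_\alpha-1}h\Big(\frac jK,\frac nK\Big)\frac{n+j}{n+j+1}.
$$
The last factor is within $1/(KY_0)$ of $1$. Without it, the right side is a Riemann sum of mesh $1/K$ for the integral defining $\phi$, whose last cell overshoots $X_\alpha$ by less than $1/K$. Both the sum and the integral vanish if $m\ge M_\alpha$. Hence, at every scaled state,
$$
|\phi^K-\phi|\le C/K. \tag{12}
$$

Second, $z$ satisfies (10) with $\tau^*$ in place of $\sigma$ and with $W=0$. Subtracting the two equations, we see that $e(t)=\|z^K(t)-z(t)\|$ obeys
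$$
e(t)\le\eta+\Lambda|\sigma\wedge t-\tau^*\wedge t|+C\int_0^te(s)\,ds.
$$
The middle term is nondecreasing in $t$, so Gronwall's inequality yields
$$
e(t)\le C\big(\eta+|\sigma\wedge t-\tau^*\wedge t|\big),\qquad 0\le t\le\tau. \tag{13}
$$

Third, let $w=(w_1,w_2)$ be either of the paths $z^K$ and $z$. If $s\le t$ and $w_1(t)\le X_\alpha$, then
$$
\kappa(t-s)-2\eta\;\le\;w_1(t)-w_1(s)\;\le\;\Lambda\big(\phi(w(s))-\phi(w(t))\big). \tag{14}
$$
The left inequality follows from (5) and the integral equation for $w$. The right one holds because $h\ge1/\Lambda$, $\phi$ is nonincreasing in $y$, and both coordinates of $w$ are nondecreasing.

**(a) The switching times.** We show that $|\sigma-\tau^*|\le C\eta$. This is trivial for $u^\infty$. For $u^*$, put $s=\sigma\wedge\tau^*$. Then $e(s)\le C\eta$ by (13).

One of the two paths switches at time $s$, and by (12) its value of $\phi$ is then at most $C/K$. Since $\phi$ is Lipschitz, the other path $w$ has $\phi(w(s))\le C\eta$. At any time $t\ge s$ strictly before $w$ switches, its switching function ($\phi$ or $\phi^K$) is positive. This implies $w_1(t)<X_\alpha$ and, by (12), $\phi(w(t))\ge-C/K$. Hence (14) gives $t-s\le C\eta$ for all such $t$, which proves the claim.

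**(b) The trajectories.** Substituting (a) into (13) gives $\sup_{0\le t\le\tau}e(t)\le C\eta$.

**(c) The delivery delays.** Now put $s=\tau^K\wedge\tau$. One of the paths has first coordinate at least $X_\alpha$ at time $s$. By (b), the other path $w$ has $w_1(s)\ge X_\alpha-C\eta$. For every $t\ge s$ with $w_1(t)<X_\alpha$, the left inequality in (14) then gives $t-s\le C\eta$. Thus $|\tau^K-\tau|\le C\eta$. ∎

Squaring the bound in Proposition B.1 and using (11) proves the mean square estimate of Theorem 4.1. Markov's inequality gives the two probability bounds. All three estimates hold under $u^\infty$ as well. ∎

## Appendix C: Proof of Theorem 4.2

Under either policy, the second coordinate of (10) gives
$$
0\le y^K(\infty)-y^K(\tau^*)\le\Lambda|\sigma-\tau^*|+2\eta.
$$
Since $\tau^*<\tau$, Proposition B.1 implies $|y^K(\infty)-y(\tau^*)|\le C\eta$. The realized cost in (1) is $\tau^K+\Gamma y^K(\infty)$, and the same proposition now gives
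$$
\big|\tau^K+\Gamma y^K(\infty)-\tau-\Gamma y(\tau^*)\big|\le C\eta .
$$
Taking expectations completes the proof, because $\mathbb E\eta\le\sqrt{10/K}$ by (11). ∎
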